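\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\Bs}{\mathcal B}
\newcommand{\Ks}{\mathcal K}
\newcommand{\Ms}{\mathcal M}
\newcommand{\Vs}{\mathcal V}
\newcommand{\Xs}{\mathcal X}
\newcommand{\xx}{\mathbf x}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\begin{center}
{\Large\bf Self-synchronization and almost semi-global\\[1ex]
stability of a low-gain synchronverter\\[1ex] with field control}
\end{center}
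\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
{\bf Abstract.} A synchronverter is an inverter controlled so as to
imitate a synchronous generator. We analyze it against an infinite bus,
keeping both the stator dynamics and the loop that adjusts the field
current. The time constant of the droop loop is arbitrary but fixed.
Our first result concerns the initial synchronization stage, a sixth
order system for which the grid amplitude and frequency are constant
but unknown. Let the resistance of the virtual stator be smaller than
its reactance, and fix any compact set of initial states with positive
field current and positive frequency estimate. We prove that
synchronization succeeds from almost every state in this set, if the
angle and field loops have small gains with a given ratio and the
frequency integrator is much slower than they are. With a frozen field
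current this is false. Our second result concerns normal operation with
a positive reactive power set point, two equilibrium points and a stator
resistance below an explicit bound. If reactive power is delivered to
the bus at the operating point, then this point attracts almost all of
any given compact set of states with positive field current, for all
sufficiently small gains, whatever their ratio. If reactive power is
drawn from the bus, then small gains with a slow field loop produce an
open set of trajectories that slip poles forever. The compact sets
cannot be dispensed with, because for every tuning the field current
runs away from some open set of states. Our bounds on the gains are
not explicit.

{\bf Key words.} synchronverter, self-synchronization, infinite bus,
almost global stability, reactive power control, pole slipping.

{\bf AMS classification.} 34D23, 34C45, 93D20, 94C99.
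\end{quote}

\section{Introduction}\label{sec1}

The controller of a synchronverter integrates the equations of a
synchronous generator (SG), so that the grid sees a machine with a
rotor, a field winding and a stator \cite{ZW}. Before its breaker is
closed, the device has to bring its internal voltage into agreement with
the grid voltage. The algorithm of \cite{ZNMS} does this without a
phase-locked loop. It runs the simulated machine against the measured
grid voltage through a virtual stator, while one integrator adjusts the
field current and another adjusts the frequency reference. In normal
operation with frequency droop, the second integrator is switched off
and the first regulates the reactive power. Natarajan and Weiss
\cite{NW} asked whether the initial synchronization always succeeds.
They froze both integrators and found conditions under which the
remaining fourth order model is almost globally asymptotically stable.
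Here we take up the question with the loops closed: {\em from which
initial states does a synchronverter with a varying field current lock
to the grid, before and after it is connected?}

Other almost global conditions for the constant field model were found
by Barabanov, Schiffer, Ortega and Efimov \cite{BSOE}. Less is known
when the field varies. Boundedness of a modified synchronverter is
proved in \cite{KZRK}. The paper \cite{LKSW} treats a fifth order model
in which the reactive power is computed at the grid terminals. It
describes the equilibrium points and proves local stability when the
field loop is slow. Dong, Jiang and Chen \cite{DJC} study a variant of
the synchronization stage with a virtual resistor, using separate
reduced models for the angle and the amplitude. That voltage control can
harm transient stability has been seen in phase portraits, see for
instance \cite{PWLS}. Global or almost global results do exist for
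controllers of a different structure, such as hybrid angle control
\cite{TAD} and complex droop control \cite{HHSHD}. The latter paper
points out that such a result is missing, in general, for classical
droop control. We know of no earlier almost global analysis of the
algorithm of \cite{ZNMS}, and of no sharp criterion for that of
\cite{ZW}.

We prove two main results, both for small loop gains, a fixed time
constant of the droop loop and an arbitrary compact set of initial
states with positive field current. Theorem \ref{thm:sync} says that the
synchronization stage succeeds from almost every such state. It assumes
that the virtual stator has $R_s<\omega_gL_s$, that the ratio of the
field gain to the angle gain lies in a given compact subset of
$(0,\infty)$, that the frequency integrator is slow compared with these
two loops and that the initial frequency estimate is positive. The
initial errors in angle, amplitude and frequency need not be small.
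Theorem \ref{thm:grid} concerns normal operation with a positive
reactive power set point. The decisive quantity is the field current at
which the loop would settle if the bus were short-circuited. Under an
explicit bound on the stator resistance, the operating point attracts
almost all the given states, for all small gains, if the constant field
machine can carry the load with this current. If it cannot, a slow field
loop leads to permanent pole slipping. For the integral controller of
\cite{ZW}, when there are two equilibrium points, these cases are
distinguished by the sign of the reactive power that reaches the bus
(Corollary \ref{cor}). The model is set up in Section \ref{sec2}. In
Section \ref{sec3} we find its equilibrium points and show that, for any
tuning, the field current can run away. Section \ref{sec4} reduces the
model exactly to order three or two, Section \ref{sec5} analyzes the
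third order system, and Section \ref{sec6} contains the main theorems.
Consequences for tuning are in Section \ref{sec7}.

The synchronization result cannot be obtained by perturbing the constant
field model, which gives the opposite answer: with a frozen field, a
rotor that starts too slowly is braked by the stator losses and never
catches up (Remark \ref{rem:frozen}). When the field loop is closed, the
field decays during slipping and also oscillates at the slip frequency.
The oscillation creates a torque towards synchronism, similar to the
asynchronous torque of a real machine. This torque is linear in the
field, whereas the losses are quadratic, so it eventually prevails. The
difficulty is that trajectories pass close to a degenerate circle of
equilibrium points with zero field. We show that this circle attracts
only a null set, using a density function in the spirit of Rantzer
\cite{Ra}. For normal operation we use Poincar\'e's method of closed
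curves without contact. We find a family of such curves whose
transversality does not depend on the ratio of the gains, and it yields
both directions of the criterion.

Our admissible gains come from compactness arguments. Unlike the
conditions in \cite{NW}, they are not explicit, and they correspond to
well damped rotor motion. Sampling, current limits and the borderline
case of the criterion are not treated.

\section{Model of a synchronverter with its control loops}\label{sec2}

We use the notation of \cite[Section 2]{NW}. The bus has constant
voltage magnitude $V>0$ and frequency $\omega_g>0$. The stator, real or
virtual, has resistance $R_s>0$ and inductance $L_s>0$. The rotor speed
is $\omega$, the power angle is $\delta$ and the field flux is $mi_f$.
With $j=\sqrt{-1}$ and $I=-i_q+ji_d$, the stator equations are
\begin{equation}\label{stator}
 L_s\dot I=-(R_s+j\omega L_s)I+\omega mi_f-Ve^{-j\delta},\qquad
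 \dot\delta=\omega-\omega_g .
\end{equation}
The algorithm computes the internal voltage by the same formula whether
or not $i_f$ is constant, so the derivative of $i_f$ does not appear.
As in \cite{ZW}, the torque and the reactive power are computed from the
internal voltage: $T_e=mi_f\re I$ and $Q=-\omega mi_f\im I$. The field
loop is
\begin{equation}\label{field}
 K\frac{\dd}{\dd t}(mi_f)=Q_{\rm set}-Q-D_f\,mi_f ,\qquad K>0,\quad
 D_f\geq0 .
\end{equation}
Constant terms, such as a droop term depending on $V$, are included in
$Q_{\rm set}$. In \cite{ZW,ZNMS} we have $D_f=0$. The case $D_f>0$
corresponds to the voltage law of classical droop control
\cite[(6a)]{HHSHD}.

The droop torque is $\Delta T=D_p(\omega_r-\omega)$. In \cite{ZNMS} a PI
controller generates the reference $\omega_r$ so as to drive $\Delta T$
to zero: $\omega_r=\omega_i-K_P\Delta T$ and $\dot\omega_i=-K_I\Delta T$,
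where $K_P,K_I\geq0$. With $D=D_p/(1+D_pK_P)$, the inertia $J>0$ and a
constant torque $T_a$, we get
\begin{equation}\label{rotor}
 J\dot\omega=T_a-T_e-D(\omega-\omega_i),\qquad
 \dot\omega_i=K_ID(\omega-\omega_i).
\end{equation}
We consider two modes. In the {\em synchronization stage}, $K_I>0$ and
$T_a=Q_{\rm set}=D_f=0$. In {\em normal operation}, $K_P=K_I=0$. Then
$\omega_i$ is a constant, and after changing $T_a$ we may take
$\omega_i=\omega_g$.

Write $R_s+j\omega_gL_s=|Z|e^{j\phi}$ and put
$$ G=\cos\phi,\qquad B=\sin\phi,\qquad i_v=V/|Z|,\qquad
   \lambda=1+JK_I .$$
From now on time is measured in units of $1/\omega_g$, currents in units
of $i_v$ and powers in units of $Vi_v$. We introduce the variables
$$ w=\frac{\omega}{\omega_g},\qquad E=\frac{\omega_gmi_f}{V},\qquad
   \psi=\delta+\phi-\frac\pi2,\qquad u=I-je^{-j\psi},$$
$$ \zeta=\frac{JK_I\omega+\omega_i}{\lambda\omega_g}-1,\qquad
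   n=w-1-\zeta .$$
Here $u$ is the part of the current driven by the internal voltage, and
we call $1+\zeta$ the {\em frequency estimate}. Substitution in
\eqref{stator}--\eqref{rotor} gives
\begin{equation}\label{model}
\begin{aligned}
 B\dot u&=-(G+jBw)u+wE, &\qquad \dot\psi&=\zeta+n,\\
 \tau\dot n&=-n+\alpha(P-T), &\qquad \dot\zeta&=-\beta T,\\
 \dot E&=\kappa\,[\,q-dE+wE(\cos\psi+\im u)\,],
\end{aligned}
\end{equation}
where $w=1+\zeta+n$, $T=E(\sin\psi+\re u)$ is the torque, and
$$ \tau=\frac{J\omega_g}{\lambda D},\qquad
   \alpha=\frac{Vi_v}{\lambda^2D\omega_g^2},\qquad
   \kappa=\frac{i_v}{K},\qquad
   \beta=\frac{K_IVi_v}{\lambda\omega_g^3},$$
$$ P=\frac{\omega_gT_a}{Vi_v},\qquad q=\frac{Q_{\rm set}}{Vi_v},\qquad
   d=\frac{D_f}{\omega_gi_v}.$$
We call $\alpha$, $\kappa$ and $\beta$ the {\em gains}. In the
synchronization stage $P=q=d=0$, and \eqref{model} has order six. In
normal operation $\beta=0$ and $\zeta=0$, and the order is five. Angles
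are always taken modulo $2\pi$.

\section{Equilibrium points and runaway trajectories}\label{sec3}

For $E>0$ define
\begin{equation}\label{xgamma}
 \gamma(E)=\frac PE-GE,\qquad x(E)=BE+d-\frac qE,\qquad S=x^2+\gamma^2 .
\end{equation}
In both modes, the equilibrium points with $E>0$ are given by
$$ \zeta=n=0,\qquad u=(G-jB)E,\qquad \sin\psi=\gamma(E),\qquad
   \cos\psi=x(E).$$
They correspond to the positive roots of $S(E)=1$ and do not depend on
the gains.

In the synchronization stage $S(E)=E^2$. The only such point has $E=1$,
$\delta=0$ and $I=0$, and we call it the {\em synchronized state}. There
is also a circle of equilibrium points with $E=u=n=\zeta=0$.

For normal operation we assume $q>0$. Then $x'\geq B$, and $x$ maps
$(0,\infty)$ onto $\R$. Define $E_s<E_c$ by
$$ x(E_s)=0,\qquad x(E_c)=1 .$$
Thus $E_s$ is the steady field of a short-circuited machine turning at
the grid frequency, and $E_c$ is the largest steady field for a rotor
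held at a constant power angle. When $S=1$ has exactly two positive
roots $E_-<E_+$, the equilibrium point with $E=E_+$ is called the {\em
operating point}.

\begin{lemma}\label{lem:two}
If $q>0$ and $|\gamma(E_s)|<1$, then $S=1$ has exactly two positive
roots. They satisfy $E_-<E_s<E_+$ and $S'(E_-)<0<S'(E_+)$.
\end{lemma}

\begin{proof}
The function $\gamma^2=P^2/E^2+G^2E^2-2PG$ is convex both in $E$ and in
$1/E$. On $(0,E_s]$ the function $-x$ is nonnegative and convex in $E$,
hence so is $S$. On $[E_s,\infty)$ the function $x$ is nonnegative and
convex in $1/E$, hence so is $S$. Finally, $S(E_s)<1$, and $S\to\infty$
at both ends of $(0,\infty)$.
\end{proof}

\begin{definition}
An equilibrium point {\em attracts almost all of} a set $\Ks$ if it is
locally exponentially stable and its region of attraction contains $\Ks$
up to a set of Lebesgue measure zero.
\end{definition}

We shall obtain this property for arbitrary compact sets $\Ks$, with a
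bound on the gains that depends on $\Ks$. This is the meaning of
``almost semi-global'' in the title. For the algorithms of
\cite{ZW,ZNMS} the dependence on $\Ks$ is unavoidable.

\begin{proposition}\label{prop:run}
Let $d=0$ and $q\geq0$. In both modes, and for all values of the other
parameters, there is a nonempty open set of initial states with $E>0$
and $\zeta>-1$ for which $E\to\infty$ and $w\to0$.
\end{proposition}

\begin{proof}
With $w_i=\omega_i/\omega_g$, the equations \eqref{rotor} take the form
$J_0\dot w=P-T-D_0(w-w_i)$ and $\dot w_i=a_0(w-w_i)$, where $J_0,D_0>0$
and $a_0\geq0$. Note that $i_d=\im u+\sin(\delta+\phi)$. Put
$$ v_1=wE-\cos\delta,\qquad v_2=T-P-D_0w_i,\qquad
   \Vs=J_0v_1^2+\frac{BE}{E+Bi_d}\,v_2^2 .$$
Let $\Omega$ be the set where $|\im u|\leq B/8$, $|w_i|\leq2$,
$\Vs\leq R$ and $E\geq E_0$, with $E_0\geq4$. In this proof the constants
in $O(\cdot)$ may depend on $R$, but not on $E_0$. In $\Omega$, both $w$
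and $\re I=T/E$ are $O(1/E)$, while the derivatives of $E$ and $i_d$ are
$O(1)$. Hence
\begin{align*}
 B\im\dot u&=-G\im u+O(1/E),\\
 J_0\dot v_1&=-Ev_2-D_0v_1-D_0\cos\delta-J_0\sin\delta+O(1/E),\\
 B\dot T&=(E+Bi_d)v_1-GT+Bi_d\cos\delta+O(1/E).
\end{align*}
The terms $Ev_1v_2$ cancel in $\dot\Vs$, so that
$\dot\Vs\leq-\nu\Vs+C+O(1/E)$ with $\nu,C>0$ independent of $R$. Take
$R=2C/\nu$ and then $E_0$ large. A trajectory can now leave $\Omega$ only
through $E=E_0$.

We have $\dot E/\kappa=q+i_d\cos\delta+i_dv_1$ and
$i_d\cos\delta\geq\frac38B+\frac12\sin(2\delta+\phi)$. Since
$\dot\delta=-1+O(1/E)$, the equation for $T$ gives, for large $E_0$,
$$ \frac{\dd}{\dd t}\left[\frac E\kappa-\frac{\cos(2\delta+\phi)}4
   -\frac{BTi_d}E\right]\geq\frac38B+O(1/E)\geq\frac B4 .$$
The last two terms in the bracket are bounded. Therefore a trajectory
that starts in $\Omega$ with $E$ large enough stays in $\Omega$, and
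$E\to\infty$, $w\to0$. If initially $w_i$ is close to $1$ and $E$ is
large, then initially $\zeta>-1$.
\end{proof}

\section{An exact reduced model for small gains}\label{sec4}

We use the following case of the theory of normally hyperbolic invariant
manifolds and their stable foliations, see \cite{Fe1,Fe2,HPS}.

\begin{theorem}\label{thm:fen}
Consider a smooth system with state $(y,\xi)\in\mathbb T^m\times\R^l$,
depending smoothly on a vector parameter $\mu$. Suppose that for $\mu=0$
a smooth graph $\Ms_0=\{\xi=h_0(y)\}$ is invariant, that the linearized
flow tangent to $\Ms_0$ grows at most polynomially as $t\to\pm\infty$,
and that the linearized flow normal to $\Ms_0$ is uniformly
exponentially stable. Then there are a neighborhood $\mathcal U$ of
$\Ms_0$ and constants $C,\nu>0$ such that the following hold for all
small $\mu$.

{\rm(i)} There is an invariant graph $\Ms_\mu=\{\xi=h(y,\mu)\}$, with $h$
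of class $C^4$ in $(y,\mu)$ and $h(\cdot,0)=h_0$. It contains every
compact invariant subset of $\mathcal U$.

{\rm(ii)} There is a $C^1$ submersion $\pi_\mu:\mathcal U\to\Ms_\mu$ such
that the trajectories starting from $\xx$ and from $\pi_\mu\xx$ are at
distance at most $Ce^{-\nu t}$ for $t\geq0$.
\end{theorem}

Let $\mu=(\alpha,\kappa,\beta)$, $y=(\psi,E,\zeta)$ and $\xi=(u,n)$. In
normal operation, $\beta$ and $\zeta$ are omitted. A {\em box} is a set of
points $y$ defined by restricting $E$ and $\zeta$ to compact intervals. In
normal operation we require $E>0$ on the box.

\begin{lemma}\label{lem:red}
Let $\Bs$ be a box, and let $\Ks$ be a compact set of states whose
$y$-components lie in the interior of $\Bs$. For small $\mu$ there is a
locally invariant graph $\xi=h(y,\mu)$ of \eqref{model} over $\Bs$. In the
synchronization stage the dynamics on it is
\begin{equation}\label{red1}
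\begin{gathered}
 \dot\psi=\zeta-\alpha EM,\qquad
 \dot E=\kappa E\,[(1+\zeta)\cos\psi-Eb\,],\\
 \dot\zeta=-\beta E(\sin\psi+Eg),
\end{gathered}
\end{equation}
where $M,b,g$ are $C^2$ functions of $(y,\mu)$. For $\mu=0$ they satisfy
\begin{equation}\label{bg}
 b=\frac{B(1+\zeta)^3}{G^2+B^2(1+\zeta)^2},\quad
 g=\frac{G(1+\zeta)}{G^2+B^2(1+\zeta)^2},\quad
 M|_{\zeta=0}=\sin\psi+GE .
\end{equation}
In normal operation the dynamics on the graph is $\dot\psi=\alpha EF_1$,
$\dot E=\kappa EF_2$, where
\begin{equation}\label{red2}
 F_1=\gamma(E)-\sin\psi+r_1,\qquad F_2=\cos\psi-x(E)+r_2,
\end{equation}
and $r_1,r_2\to0$ in $C^1(\Bs)$ as $\mu\to0$.

Over $\Bs$, the reduced system and \eqref{model} have the same equilibrium
points, and exponential stability for the former implies it for the
latter. Moreover, there is a $C^1$ submersion $\Pi$ from a neighborhood of
$\Ks$ into $\Bs$, which changes $E$ and $\zeta$ by $O(|\mu|)$, with the
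following property. If the reduced trajectory from $\Pi\xx$ stays in
$\Bs$, then the trajectory of \eqref{model} from $\xx$ converges
exponentially to the corresponding trajectory on the graph.
\end{lemma}

\begin{proof}
On the right sides of \eqref{model}, replace $E$ and $\zeta$ by smooth
periodic functions of these variables that equal the identity near the
intervals defining $\Bs$. Then $y$ ranges over a torus. For $\mu=0$ the
variables $E$ and $\zeta$ are constant, and the graph
$$ n=0,\qquad u=\frac{(1+\zeta)E}{G+jB(1+\zeta)} $$
is invariant and attracts compact sets uniformly. The tangent flow grows
at most linearly. The normal flow is triangular, with decay rates $1/\tau$
and $G/B$. So Theorem \ref{thm:fen} applies.

There is a $t_0$ such that, for small $\mu$, the flow $\varphi_{t_0}$ maps
a neighborhood of $\Ks$ into $\mathcal U$. Let $\Pi$ be the $y$-component
of $\varphi_{-t_0}\pi_\mu\varphi_{t_0}$. The two trajectories in the
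statement are then at distance $O(e^{-\nu t})$. The derivatives of their
components $E$ and $\zeta$ differ by $O(|\mu|e^{-\nu t})$, so these
components differ by $O(|\mu|)$ for all $t\geq0$. In particular, if the
reduced trajectory stays in $\Bs$, then the other one is not affected by
the modification. The equilibrium points over $\Bs$ lie on $\Ms_0$, hence
on $\Ms_\mu$, and their normal eigenvalues are stable.

If $\alpha=0$, then on $\Ms_\mu$ the function $n$ solves $\tau\dot n=-n$
and is bounded on $\R$, so $n=0$. Hence $n=\alpha N$ on $\Ms_\mu$, with $N$
of class $C^3$. The identity $\tau\dot N=-N+P-T$ holds for $\alpha\neq0$,
and by continuity also for $\alpha=0$. When $\mu=0$ and $\zeta=0$, the
reduced vector field vanishes, and so $N=P-E(\sin\psi+GE)$. This gives
\eqref{red2}.

In the synchronization stage the set $E=u=n=0$ is compact, invariant and
contained in $\Ms_0$, hence in $\Ms_\mu$. Thus $N=-EM$ and $u=EU$ with
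$M,U$ of class $C^2$. Now \eqref{red1} and \eqref{bg} follow, with
$g=\re U$ and $b=\alpha M\cos\psi-w\im U$.
\end{proof}

Since $\Pi$ is a $C^1$ submersion, the preimage of a null set under $\Pi$
is a null set.

\section{Asymptotic response in the synchronization stage}\label{sec5}

In this section we fix $\phi$, $\tau$, a number $k>0$ and numbers
$-1<\zeta_-<0<\zeta_+$. Let $b_0>0$ be half the minimum over
$[\zeta_-,\zeta_+]$ of the function $b$ in \eqref{bg}, and let
$\bar E>(1+\zeta_+)/b_0$. We work in the box
\begin{equation}\label{box}
 \Bs=\{0\leq E\leq\bar E,\ \zeta_-\leq\zeta\leq\zeta_+\}.
\end{equation}
Put $\kappa=k\alpha$, $\beta=\sigma\alpha^2$ and $\zeta=\alpha z$, and
abbreviate $s=\sin\psi$, $c=\cos\psi$. In the time variable $\alpha t$,
which we again call $t$, the system \eqref{red1} becomes
\begin{equation}\label{slow}
 \psi'=z-EM,\qquad E'=kE\,[(1+\alpha z)c-Eb\,],\qquad z'=-\sigma T,
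\end{equation}
where $T=E(s+Eg)$. ``For small gains'' will mean for all sufficiently
small $\alpha>0$ and $\sigma>0$. For small gains $M,b,g$ are uniformly
bounded, $b\geq b_0$, and $E'<0$ when $E=\bar E$. As $\alpha,\sigma\to0$,
the system \eqref{slow} tends in $C^1$, for bounded $z$, to the {\em limit
system}
\begin{equation}\label{limit}
 \psi'=z-T,\qquad E'=kE(c-BE),\qquad z'=0,\qquad T=E(s+GE).
\end{equation}
The set $E=0$ is invariant for both systems.

The first lemma describes the torque on a slipping rotor. It uses
$$ A(\rho)=\frac1{2\pi}\int_0^{2\pi}e^{\rho\sin\theta}\sin\theta\,
   \dd\theta ,$$
which has the sign of $\rho$, because $A(0)=0$ and $A$ is strictly
increasing.

\begin{lemma}\label{lem:slip}
For small gains, the following hold for trajectories in $\Bs$ with $E>0$.

{\rm(a)} If $E\to0$ and $\liminf|z|>0$ along a trajectory of \eqref{limit},
then $\int_0^tT\sgn z\,\dd t'\to+\infty$. The system \eqref{slow} has no
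trajectory with $E\to0$ and $\liminf|z|>0$.

{\rm(b)} There are $z_2\geq1$ and $C$, independent of the gains, such that
$|z(t)|\leq|z(t_0)|+C\sigma$ whenever a trajectory of \eqref{slow} has
$|z|\geq z_2$ on $[t_0,t]$. No trajectory of \eqref{slow} has $|z|\geq z_2$
for all large $t$.
\end{lemma}

\begin{proof}
The computation below covers \eqref{limit} as the case $\alpha=\sigma=0$.
Suppose that $|z|\geq z_1>0$. The constants in $O(\cdot)$ depend on $z_1$,
but not on the gains. Put
$$ \rho=\frac{k(1+\alpha z)}z,\qquad H=Ee^{-\rho s},\qquad
   \chi=\int_0^\psi\big(e^{\rho\sin\theta}\sin\theta-A(\rho)\big)
   \dd\theta .$$
Then $\rho=O(1/|z|)$, $\rho$ has the sign of $z$, and $\rho'=k\sigma T/z^2$.
The ratios $H/E$ and $E/H$ are bounded, and $\chi$ is periodic in $\psi$.
Differentiating, we get
\begin{equation}\label{H}
 \frac{H'}H=-kEb+\rho cEM-\rho's=-E\,[\,kb+O(1/|z|)\,].
\end{equation}
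In particular $H'=O(H^2)$. It follows that
$(H\chi/z)'=Es-HA(\rho)+O(H^2)$, that is,
\begin{equation}\label{torque}
 T\sgn z=H|A(\rho)|+\big(H\chi/|z|\big)'+O(H^2).
\end{equation}

(a) Along the given trajectory $z$ is bounded and $1+\alpha z\geq1+\zeta_-$,
so $|A(\rho)|$ is bounded away from zero. Since $(1/H)'$ is bounded, the
integral of $H$ diverges. As $H\to0$, \eqref{torque} shows that the integral
of $T\sgn z$ tends to $+\infty$. For \eqref{slow} this is impossible, since
$|z|'=-\sigma T\sgn z$.

(b) Take $z_1=1$. By \eqref{H} there are $z_2\geq1$ and $\nu>0$ such that
$H'\leq-\nu H^2$ when $|z|\geq z_2$. Thus the integral of $H^2$ over
$[t_0,t]$ is bounded by a constant, and \eqref{torque} gives the estimate.
If $|z|\geq z_2$ for all large $t$, then $H\to0$, contrary to (a).
\end{proof}

By a {\em cycle} of a planar system we mean a periodic orbit, or a simple
closed curve made up of equilibrium points and of orbits joining them. We
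use the Poincar\'e--Bendixson theorem, the Bendixson--Dulac criterion and
index theory as presented in \cite{ALGM}.

\begin{lemma}\label{lem:dulac}
For each fixed $z$, the system \eqref{limit} has no cycle in $E>0$. If
$z\neq0$, then every trajectory in $0<E\leq\bar E$ either converges to an
equilibrium point or satisfies $E\to0$.
\end{lemma}

\begin{proof}
After multiplication by $e^{E/k}/E$, the vector field in $(\psi,E)$ has the
divergence
$$ -ce^{E/k}+(c-BE)e^{E/k}-kBe^{E/k}=-B(E+k)e^{E/k}<0 .$$
This excludes contractible cycles. A cycle going around the cylinder bounds
an annulus together with the circle $E=\epsilon$, for small $\epsilon>0$.
The flux through this circle has absolute value
$2\pi kB\epsilon e^{\epsilon/k}$, which tends to zero with $\epsilon$, while
the integral of the divergence over the annulus stays away from zero. This
is a contradiction.

For $z\neq0$ the circle $E=0$ is a periodic orbit. The equilibrium points
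satisfy $B^2E^4+(z-GE^2)^2=E^2$, so there are at most two. The second
statement now follows from the Poincar\'e--Bendixson theorem.
\end{proof}

Next we show that the frequency error always becomes small.

\begin{lemma}\label{lem:pull}
Let $z_1\in(0,1)$. For small gains, every trajectory of \eqref{slow} with
$0<E(0)\leq\bar E$ and $\zeta_-+\alpha<\alpha z(0)<\zeta_+-\alpha$ stays in
$\Bs$ and satisfies $|z|\leq2z_1$ for all large $t$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the compact set where $z_1\leq|z|\leq z_2+2$ and
$0\leq E\leq\bar E$. For a trajectory starting in $\mathcal C$ define
$$ Y(t)=\sgn z(0)\int_0^t\frac{E(t')}{E(0)}\,(s+Eg)(t')\,\dd t' .$$
Here $E(t')/E(0)$ stands for the exponential of the integral of
$k[(1+\alpha z)c-Eb]$. Thus $Y$ is defined also when $E(0)=0$, and it
depends continuously on the initial state and on $\alpha,\sigma\geq0$.

For the limit system we have $Y(t)\to+\infty$ from every point of
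$\mathcal C$. If $E(0)=0$, this holds because the integrand is periodic,
with mean $e^{-\rho s(0)}A(\rho)$ where $\rho=k/z$. If the trajectory
converges to an equilibrium point, it holds because $T\to z$. In the
remaining case $E\to0$ by Lemma \ref{lem:dulac}, and Lemma
\ref{lem:slip}(a) applies.

By continuity and compactness there is a $t_*$ such that, for small gains,
each trajectory of \eqref{slow} starting in $\mathcal C$ has $Y(t)\geq1$ for
some $t\in[1,t_*]$. Since $z'=O(\sigma)$, the sign of $z$ does not change on
$[0,t_*]$, and so
$$ |z(t)|\leq|z(0)|-\sigma E(0).$$
We repeat this step as long as the trajectory is in $\mathcal C$. It follows
that $|z|$ increases by at most $O(\sigma)$ during any stay in $\mathcal C$.
If the stay were infinite, the values of $E$ at the beginning of the steps
would be summable. Since $|E'/E|$ is bounded, we would have $E\to0$, contrary
to Lemma \ref{lem:slip}(a).

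Take $\sigma$ so small that this increase and the one in Lemma
\ref{lem:slip}(b) are both less than $z_1$, and take $\alpha$ so small that
$\alpha(z_2+3)<\min\{|\zeta_-|,\zeta_+\}$. By Lemma \ref{lem:slip}(b) the
trajectory reaches $|z|\leq z_2$ without leaving $\Bs$. It then reaches
$|z|\leq z_1$, and afterwards $|z|$ cannot exceed $2z_1$.
\end{proof}

The field may become very weak during this process. The next lemma shows
that it almost never remains weak.

\begin{lemma}\label{lem:null}
There is an $\eta\in(0,1)$ with the following property for small gains. If a
trajectory of \eqref{slow} satisfies $0<E\leq\eta$ and $|z|\leq\eta$ for all
large $t$, then $(E,z)\to0$. The initial states of such trajectories form a
null set.
\end{lemma}

\begin{proof}
For $W=z^2/(2\sigma)-Ec$ we compute
$$ W'=-k(1+\alpha z)Ec^2-E^2(sM+zg-kbc).$$
If $\eta$ and the gains are small, then \eqref{bg} gives
$sM+zg\geq\frac34-c^2$ for $E,|z|\leq\eta$. Also
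$kbc\leq\frac14+k^2b^2c^2$. After decreasing $\eta$, we obtain in this region
\begin{equation}\label{W}
 W'\leq-\tfrac k2Ec^2-\tfrac12E^2 .
\end{equation}
Along a trajectory as in the statement $W$ is bounded. Hence $W$ converges and
$E\in L^2$. As $E'$ is bounded, $E\to0$. Therefore $z^2$ converges, and its
limit is zero by Lemma \ref{lem:slip}(a).

For the rest of the proof the gains are fixed, and constants may depend on
them. In the coordinates $(\psi,\ln E,z)$, the vector field $X$ of
\eqref{slow} satisfies $\operatorname{div}X\geq-C_0E$ for some $C_0>0$. Put
$\Lambda=2C_0/\sigma$ and
$$ W_1=W+\Lambda Ezsc .$$
From $c^2-s^2=2c^2-1$ we get
$$ (Ezsc)'=-Ez^2+O\big(E|z|c^2+E^2|z|+E^2|c|\big).$$
Since $2E^2|c|\leq\sqrt E\,(Ec^2+E^2)$, the remainder is $o(Ec^2+E^2)$ as
$(E,z)\to0$, uniformly in $\psi$. Together with \eqref{W}, this shows that in
some neighborhood $\mathcal N$ of the circle $E=z=0$, for $E>0$,
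$$ W_1'\leq-\Lambda Ez^2-\tfrac k4Ec^2-\tfrac14E^2,\qquad
   W_1\leq\frac{z^2}{2\sigma}+2E|c| .$$
Using the bound for $E^2|c|$ again and shrinking $\mathcal N$, we get
$W_1'\leq-4C_0EW_1$. Therefore, in the part of $\mathcal N$ where $W_1>0$,
$$ \operatorname{div}\big(W_1^{-1/4}X\big)=W_1^{-1/4}
   \Big(\operatorname{div}X-\frac{W_1'}{4W_1}\Big)\geq0 .$$
So the flow there does not decrease the measure
$\mathfrak m=W_1^{-1/4}\,\dd\psi\,\dd(\ln E)\,\dd z$.

Let $\Xs$ be the Borel set of states with $E>0$ whose forward trajectory stays
in $\mathcal N$ and has $(E,z)\to0$. Along these trajectories $W_1$ decreases
strictly to zero, so it is positive. Let $\varphi$ be the time-one map. The
set $\Xs$ is the union of the sets
$$ \Xs_r=\{y\in\Xs:\ W_1(y)\geq r>W_1(\varphi y)\}$$
over all rational $r>0$. For each $r$, the sets $\varphi^i\Xs_r$ with $i\geq0$
are pairwise disjoint.

Let $L$ be a bound for $|E'/E|$. For $\epsilon>0$ and an integer $N$ put
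$$ \mathcal A_N=\{-N-L\leq\ln E\leq-N,\ \ |z|\leq\epsilon,\ \ W_1>0\}.$$
As a function of $z$ we have $W_1=(z-z_a)(z-z_b)/(2\sigma)$, with complex
$z_a,z_b$. By the Cauchy--Schwarz inequality, the integral of $|W_1|^{-1/4}$
over $|z|\leq\epsilon$ is at most $4(2\sigma)^{1/4}\sqrt\epsilon$. Hence
$\mathfrak m(\mathcal A_N)\leq C\sqrt\epsilon$, with $C$ independent of $N$ and
$\epsilon$.

Split the points of $\Xs_r$ that have an iterate in $\mathcal A_N$ according to
the index of the first such iterate. The corresponding images are disjoint
subsets of $\mathcal A_N$, so these points have measure at most
$C\sqrt\epsilon$. Every point of $\Xs_r$ has an iterate in $\mathcal A_N$ for
all large $N$. Fatou's lemma gives $\mathfrak m(\Xs_r)\leq C\sqrt\epsilon$ for
every $\epsilon>0$. Thus $\Xs$ is a null set. The initial states in the lemma
belong to $\bigcup_{i\geq0}\varphi^{-i}\Xs$, which is also a null set.
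\end{proof}

\begin{lemma}\label{lem:capture}
Assume that $G<B$, and let $\eta\in(0,1)$. There is a $z_1\in(0,\eta/2)$ such
that, for small gains, the synchronized state is exponentially stable for
\eqref{slow}, and every trajectory in $\Bs$ with $|z|\leq2z_1$ for all large
$t$ either converges to it or satisfies $E\leq\eta$ for all large $t$.
\end{lemma}

\begin{proof}
Choose $E_1$ with $1/B<E_1<\min\{1/G,\bar E\}$. Choose $c_1\in(0,B\eta/2)$ with
$\sqrt{1-c_1^2}>GE_1$, and consider the rectangle
$$ \mathcal R=\{(\psi,E):\ c\geq c_1,\ \ c_1/(2B)\leq E\leq E_1\}.$$
For $z=0$, the vector field \eqref{limit} points strictly into $\mathcal R$
along the boundary. Its only zero in $\mathcal R$ is $p_0=(\phi-\pi/2,1)$, where
its Jacobian is the stable matrix
$$ A_0=\begin{bmatrix}-B&-G\\ kG&-kB\end{bmatrix}.$$
By Lemma \ref{lem:dulac} and the Poincar\'e--Bendixson theorem, $p_0$ attracts
all of $\mathcal R$.

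Let $z_1$ and the gains be small, and consider a trajectory as in the statement.
Since $BE_1>1$, eventually $E\leq E_1$. Suppose that from then on it never
enters $\mathcal R$. Then $E\geq\eta$ implies $c<c_1$, and hence
$E'\leq-kB\eta^2/4$. So $E\leq\eta$ for all large $t$.

Otherwise $p=(\psi,E)$ enters $\mathcal R$ and stays there. Asymptotic stability
is robust to small persistent disturbances \cite[Chapter 9]{Kh}. Hence $p$
eventually stays in a neighborhood of $p_0$, which is as small as we wish if
$z_1$ and the gains are small. By the implicit function theorem, the first two
right sides of \eqref{slow} have a unique zero $\bar p(z)$ near $p_0$. Put
$\Theta(z)=T(\bar p(z),z)$. The synchronized state is an equilibrium point for
all gains, so $\bar p(0)=p_0$ and $\Theta(0)=0$. For the limit system
$\Theta(z)=z$. Hence $\frac12\leq\dd\Theta/\dd z\leq2$ for small gains.

Let $\tilde p=p-\bar p(z)$, and let $\Sigma>0$ solve
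$\Sigma A_0+A_0^\top\Sigma=-2\,\mathrm{Id}$. Since $T=\Theta(z)+O(|\tilde p|)$,
the function $\Vs=\tilde p^\top\Sigma\tilde p+z^2$ satisfies, in this
neighborhood and for small $\sigma$,
$$ \Vs'\leq-|\tilde p|^2-\sigma z^2+C\sigma|\tilde p|\,(|\tilde p|+|z|)
   \leq-\tfrac12|\tilde p|^2-\tfrac\sigma2z^2 .$$
This proves both the convergence and the exponential stability.
\end{proof}

\section{Stability of the synchronverter in its two modes}\label{sec6}

We can now answer the question about the initial synchronization. The condition
$\phi>\pi/4$ below means that $R_s<\omega_gL_s$.

\begin{theorem}\label{thm:sync}
Consider \eqref{model} in the synchronization stage. Let $\mathcal P$ be a
compact set of triples $(\phi,\tau,k)$ with $\pi/4<\phi<\pi/2$, $\tau>0$ and
$k>0$. Let $\Ks$ be a compact set of states with $E>0$ and $\zeta>-1$. There is
an $\varepsilon>0$ such that, if
$$ (\phi,\tau,k)\in\mathcal P,\qquad 0<\alpha<\varepsilon,\qquad
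   \kappa=k\alpha,\qquad 0<\beta<\varepsilon\alpha^2,$$
then the synchronized state attracts almost all of $\Ks$. Moreover, $w\to1$ along
every trajectory starting in $\Ks$, and $E\to0$ along the exceptional ones.
\end{theorem}

\begin{proof}
First fix $(\phi,\tau,k)$. Choose the box \eqref{box} so that its interior
contains the $y$-components of $\Ks$. Take $\eta$ from Lemma \ref{lem:null} and
then $z_1$ from Lemma \ref{lem:capture}. Let the gains be so small that these two
lemmas and Lemmas \ref{lem:red} and \ref{lem:pull} apply, and that the points of
$\Pi\Ks$ satisfy the assumptions on the initial state in Lemma \ref{lem:pull}.

Every reduced trajectory from $\Pi\Ks$ stays in $\Bs$ and eventually has
$|z|\leq2z_1<\eta$. It either converges to the synchronized state, or it starts in
a null set and has $(E,z)\to0$. In both cases $w=1+\alpha(z-EM)\to1$. Lemma
\ref{lem:red} carries these statements over to \eqref{model}.

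Now let the triple vary near the fixed one, and append its deviation to the small
parameter $\mu$. Lemma \ref{lem:red} is unchanged. The proofs in Section
\ref{sec5} use only the form of \eqref{slow}, the uniform bounds on $M,b,g$, the
closeness to \eqref{limit} and the fact that the synchronized state is an exact
equilibrium point. Hence one $\varepsilon$ serves for a neighborhood of each
triple, and finitely many such neighborhoods cover $\mathcal P$.
\end{proof}

\begin{remark}\label{rem:frozen}
The theorem fails if the field is frozen at its correct value. Take $\kappa=0$ and
$E=1$ in \eqref{red1}, and fix a compact interval $\mathcal J\subset(-1,0)$ of
positive length. For $\zeta\in\mathcal J$ and small gains, \eqref{bg} gives
$$ \frac{\dd}{\dd t}\Big(\zeta-\frac{\beta\cos\psi}\zeta\Big)
   =-\beta\,\big(g+O(|\mu|)\big)<0 .$$
So $\zeta$ cannot cross $\mathcal J$ upwards, and a frequency estimate that starts
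too low never approaches the grid frequency.
\end{remark}

We turn to normal operation, with $q>0$. Put $k=\kappa/\alpha$. After a change of
time, the reduced system is
\begin{equation}\label{planar}
 \psi'=F_1,\qquad E'=kF_2,
\end{equation}
with $F_1,F_2$ from \eqref{red2}. Now $k$ is allowed to take any positive value.
We keep the notation $s=\sin\psi$, $c=\cos\psi$, and primes on $x$, $\gamma$ and
$S$ denote derivatives with respect to $E$. Where $S>1$ we consider the auxiliary
equation
\begin{equation}\label{aux}
 \frac{\dd e}{\dd s}=\frac{k\,\gamma(e)}{S(e)-s\gamma(e)},\qquad -1\leq s\leq1 .
\end{equation}
Its denominator is at least $S-\sqrt S>0$. Each solution on $[-1,1]$ defines a
closed curve $E=e(\sin\psi)$ around the cylinder.

\begin{lemma}\label{lem:barrier}
Let $\mathcal I$ be a compact interval of values of $E$ in the box, on which $S>1$
and $x\neq0$. If $|\mu|$ is below a bound that does not depend on $k$, then at every
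point of such a curve with $E\in\mathcal I$, the derivative of $E-e(\sin\psi)$ along
\eqref{planar} is nonzero and has the sign of $-x(E)$.
\end{lemma}

\begin{proof}
This derivative is $k\,[F_2-\gamma cF_1/(S-s\gamma)]$. For $r_1=r_2=0$ the bracket
equals
$$ c-x-\frac{\gamma c(\gamma-s)}{S-s\gamma}=\frac{cx^2}{S-s\gamma}-x
   =-x\;\frac{S-s\gamma-cx}{S-s\gamma}\,.$$
The last fraction is positive, since $s\gamma+cx\leq\sqrt S<S$. This expression and
the coefficients of $r_1,r_2$ in the bracket do not involve $k$, so the claim follows
by compactness.
\end{proof}

\begin{theorem}\label{thm:grid}
Consider \eqref{model} in normal operation, with fixed $\phi\in(0,\pi/2)$, $\tau>0$,
$P\in\R$, $q>0$ and $d\geq0$. Let $\Ks$ be a compact set of states with $E>0$. There
are positive numbers $\varepsilon,\epsilon_0,k_0,k_1$ such that the following hold for
all $\alpha,\kappa\in(0,\varepsilon)$.

{\rm(a)} If $|\gamma(E_s)|<1$ and $|\gamma(E_c)|<1$, then every trajectory starting in
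$\Ks$ converges to one of the two equilibrium points with $E>0$, and the operating
point attracts almost all of $\Ks$. When $2GE_c\leq1$, the second inequality follows
from the first.

{\rm(b)} If $|\gamma(E_s)|>1$ and $\kappa\leq k_0\alpha$, then every trajectory
starting in $\Ks$ with $|E-E_s|\leq\epsilon_0$ satisfies
$\liminf_{t\to\infty}|w-1|>0$.

{\rm(c)} If $S=1$ has exactly two positive roots, both simple, and
$\kappa\geq k_1\alpha$, then the convergence and attraction statements in {\rm(a)}
hold.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:red} to a box $E_a\leq E\leq E_b$ that is large enough for $\Ks$
and has $x(E_a)<-1$ and $x(E_b)>1$. For small $\mu$ it is positively invariant, so it
suffices to study \eqref{planar}. None of the smallness requirements below depends on
$k$. For $r_1=r_2=0$, the Jacobian at an equilibrium point is
\begin{equation}\label{jac}
 \begin{bmatrix}-x&\gamma'\\ -k\gamma&-kx'\end{bmatrix},
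 \qquad\mbox{with determinant }\ \tfrac k2S' .
\end{equation}

(a) By Lemma \ref{lem:two} and \eqref{jac}, for small $\mu$ the equilibrium point with
$E=E_-$ is a saddle lying in $c<0$, and the operating point is a sink lying in $c>0$.
The stable manifold of the saddle is a null set. By the Poincar\'e--Bendixson theorem,
it remains to exclude periodic orbits and homoclinic loops in the box. Suppose that
$\Gamma$ is such a curve.

We have $|\gamma(E_-)|<1$ and $|\gamma(E_c)|<1$, and $\gamma^2$ is convex. Hence there
are $E_1\in(E_a,E_-)$, $E_2\in(E_c,E_b)$ and $\gamma_1<1$ such that
$|\gamma|\leq\gamma_1$ on $[E_1,E_2]$. For small $\mu$ we have $F_2<0$ when
$E\geq E_2$, so $E\leq E_2$ on $\Gamma$.

Call a point an {\em exit point} if $c=0$ and $c'=-sF_1\leq0$ there. We claim that
$\Gamma$ has none. At an exit point $(\psi_0,E_0)$ of $\Gamma$ we have
$s_0=\sin\psi_0=\pm1$ and $s_0\gamma(E_0)\geq1-|r_1|>\gamma_1$. Thus $E_0<E_1$. Solve
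\eqref{aux} with $e(s_0)=E_0$. The zeros of $\gamma$ are constant solutions, so
$\gamma(e)$ keeps the sign of $s_0$. Hence $e$ decreases as $s$ moves away from $s_0$.
The right side of \eqref{aux} is at most $k/(\sqrt S-1)$ in absolute value, which is
$O(e)$ as $e\to0$. So the solution exists on $[-1,1]$ and takes values in $(0,E_0]$.

By Lemma \ref{lem:barrier} with $\mathcal I=[E_a,E_1]$, trajectories in the box cross
the curve $E=e(\sin\psi)$ only upwards. The orbit through $(\psi_0,E_0)$ is therefore
below the curve at all earlier times and above it at all later times, and so it is not
periodic. It is not homoclinic either, because the saddle lies strictly above the
curve. This proves the claim.

Consequently $\Gamma$ lies entirely in $c<0$ or entirely in $c>0$. The strip $c<0$
contains no equilibrium point other than the saddle. By index theory, a periodic orbit
or a homoclinic loop in this strip would have to enclose another one. So $\Gamma$ is a
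periodic orbit in $c>0$. Where $E$ is minimal on $\Gamma$ we have $F_2=0$, so
$x\geq-|r_2|$ and hence $E>E_1$. Where $\psi$ is extremal on $\Gamma$ we have $F_1=0$,
so $|s|\leq\gamma_1+|r_1|$. Thus $c$ is bounded below, on and inside $\Gamma$, by a
positive constant independent of $\mu$ and $k$. For small $\mu$, the divergence
$$ (-c+\partial_\psi r_1)+k(-x'+\partial_Er_2) $$
is negative there, which contradicts Bendixson's criterion.

Finally, if $2GE_c\leq1$, then $|P-GE^2|-E$ is nonincreasing on $[0,E_c]$. This gives
the last sentence of (a).

(b) Choose $\epsilon_0$ so that $[E_s-4\epsilon_0,E_s+4\epsilon_0]$ lies in the box and
$|\gamma|>1$ on it. If $k_0$ is small and $k\leq k_0$, then the solutions of \eqref{aux}
with $e(0)=E_s\pm3\epsilon_0$ stay within $\epsilon_0$ of these values. By Lemma
\ref{lem:barrier}, the annulus between the two curves is positively invariant. For small
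$\mu$, this annulus contains the images under $\Pi$ of the initial states in question,
and $|F_1|$ is bounded away from zero on it. On the graph $w-1=\alpha EF_1$, and (b)
follows.

(c) For small $\mu$ we have $\partial_EF_2\leq-B/2$, so for large $k$ the divergence of
\eqref{planar} is negative on the box. By \eqref{jac}, the operating point is a sink and
the other equilibrium point is a saddle, and there is no contractible cycle. From
$F_2'=F_1\partial_\psi F_2+kF_2\partial_EF_2$ we see that $F_2=O(1/k)$ on any cycle.
Hence, on a cycle, $F_1$ is uniformly close to the function
$$ \psi\mapsto\gamma\big(x^{-1}(\cos\psi)\big)-\sin\psi $$
when $|\mu|$ and $1/k$ are small. At the angle of an equilibrium point this function
vanishes and has the derivative $-S'/(2x')\neq0$, so it takes both signs. Therefore no
periodic orbit or homoclinic loop goes around the cylinder, and we conclude as in (a).
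\end{proof}

For the field loop of \cite{ZW}, the criterion has a simple physical meaning.

\begin{corollary}\label{cor}
In Theorem {\rm\ref{thm:grid}} let $d=0$, and assume that
\begin{equation}\label{cond}
 1+2Bq+2GP>2\sqrt{P^2+q^2},\qquad G\big(1+\sqrt{1+4Bq}\,\big)\leq B .
\end{equation}
Then there are exactly two equilibrium points with $E>0$, and the operating point is
exponentially stable for all small $\alpha,\kappa$. Let $Q_g$ be the reactive power
delivered to the bus at this point. If $Q_g>0$, then part {\rm(a)} of the theorem
applies. If $Q_g<0$, then parts {\rm(b)} and {\rm(c)} apply.
\end{corollary}

\begin{proof}
For $d=0$ we have
$$ E^2\,(S-1)=E^4-(1+2Bq+2GP)E^2+P^2+q^2 .$$
The first inequality in \eqref{cond} says that there are two simple positive roots
$E_-<E_+$. They satisfy $E_-^2E_+^2=P^2+q^2$, and $S<1$ exactly between them. The second
inequality says that $2GE_c\leq1$. Since $x'=2B-x/E$ and $\gamma'=-2G-\gamma/E$, at
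$E_+\leq E_c$ we get
$$ 0<\tfrac12S'=2Bx-2G\gamma-1/E_+\leq2Bx .$$
So $x(E_+)>0$. This means that $E_s<E_+$, and by \eqref{jac} the operating point is
exponentially stable. At this point $|I|^2=(P^2+q^2)/E_+^2=E_-^2$. As $q=BE_s^2$,
$$ Q_g=q-B|I|^2=B\,(E_s^2-E_-^2).$$
Hence $\gamma(E_s)^2=S(E_s)$ is less than $1$ if $Q_g>0$, and greater than $1$ if
$Q_g<0$.
\end{proof}

\begin{remark}\label{rem:ceiling}
A ceiling on the field removes the runaway of Proposition \ref{prop:run}, and then parts
(a) and (c) of Theorem \ref{thm:grid} hold on the whole state space. Replace $q-dE$ by
$q-dE-E\ell(E)$, where $\ell$ is smooth and nondecreasing on $(0,\hat E)$, vanishes up to
some value above $E_c$ and tends to infinity at $\hat E$. For $0<E<\hat E$,
$$ B\frac{\dd|u|}{\dd t}\leq-G|u|+\hat E(1+|n|),\qquad
   \tau\frac{\dd|n|}{\dd t}\leq-|n|+\alpha\big(|P|+\hat E+\hat E|u|\big).$$
If $\alpha\hat E^2\leq G/2$, these inequalities give ultimate bounds for $u$ and $n$ that
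are independent of the initial state and of the gains. Since
$\dot E=\kappa E\,[-x-\ell+O(1)]$, every trajectory stays in $0<E<\hat E$ and enters one
fixed compact set. The proof of the theorem applies to this set, with $x+\ell$ in place of
$x$. So for small gains the model is almost globally asymptotically stable, in the sense
of \cite{NW}, on $0<E<\hat E$.
\end{remark}

\section{Application and an example}\label{sec7}

Theorem \ref{thm:sync} gives a tuning rule that needs no exact knowledge of the grid.
Suppose that $V$ and $\omega_g$ lie in known compact subintervals of $(0,\infty)$, and
choose the virtual stator so that $R_s<\omega_gL_s$ throughout. Fix a compact set of initial
controller states with $i_f>0$ and $\omega_i>0$. Start from any positive values of $J$, $D$
and $K$, multiply all three by a large common factor, and choose $K_I>0$ so that $K_ID^2$ is
small. Then $\lambda$ is close to $1$, the triple $(\phi,\tau,k)$ stays in a compact set,
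and $\alpha$ and $\beta/\alpha^2$ are small. For every grid in the given range, this single
tuning synchronizes from almost every initial state in the given set, whatever the range of
initial angles. We obtain no bound on the time needed.

In normal operation it is customary to make the field loop slow. By Corollary \ref{cor}, for
a machine that draws reactive power from the bus this is the choice that creates pole
slipping, although the operating point remains locally stable. One remedy is to make the
field loop fast relative to the angle loop, as in Theorem \ref{thm:grid}(c). Another is
voltage droop. Fix a desired equilibrium point $(\psi_+,E_+)$ with $\cos\psi_+>0$, and let
$q=dE_++BE_+^2-E_+\cos\psi_+$. As $d\to\infty$, both $E_s$ and $E_c$ tend to $E_+$, where
$|\gamma|<1$. So Theorem \ref{thm:grid}(a) applies for every sufficiently large $d$.

\begin{example}
We take the electrical data of the 500\,kW synchronverter with a virtual inductor from
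\cite[Section 7]{NW}: $V=6000\sqrt3$\,V, $\omega_g=100\pi$\,rad/sec, $L_s=825.06$\,mH and
$R_s=32.4\,\Omega$. Then $G/B\approx0.125$, $Vi_v\approx413$\,kVA and $P\approx1.209$. We
close the field loop with $d=0$. The first inequality in \eqref{cond} starts to hold at
$Q_{\rm set}\approx337$\,kvar, and both hold from there up to about $5$\,Mvar. The equation
$\gamma(E_s)=1$ gives $E_s\approx1.068$, which corresponds to $Q_{\rm set}\approx468$\,kvar.

For small gains, the operating point is therefore locally stable in this whole range. Below
the threshold near $468$\,kvar, a slow field loop leads to permanent pole slipping from an
open set of states. Above it, the operating point attracts almost all of any prescribed
compact set with $E>0$, for every ratio of sufficiently small gains. The constant field
$mi_f=51.67$\,V$\cdot$sec used in \cite{NW} corresponds to $Q_{\rm set}\approx475$\,kvar,
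which is only slightly above the threshold. We do not claim that the values of $J$ and $D_p$
chosen there are in the range covered by our theorems.
\end{example}

\end{document}
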